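# Unbiased fixed support positive-definite estimation of covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a covariance matrix with prescribed zeros can be estimated without bias by a matrix that has those zeros and is always positive definite (PD). The sample covariance matrix, its masked version, and the fixed support PD (FSPD) modification of Choi, Lim, Roy and Park each have only two of these three properties. For $n$ Gaussian observations and any connected support graph on $p$ vertices, we show that the three properties are compatible if $n\ge 500p$ and incompatible if $n<p$. The construction applies to every linear covariance structure. It attains the Cramér–Rao bound asymptotically whenever $p=o(n)$, uniformly over structures and with no condition on the eigenvalues. For matrices of fixed bandwidth and $p\gg n$, the smallest bias of a banded PD estimator with bounded second moments is of exact order $n^{-2}$. The main tool is a positive expansion of a Bessel function of matrix argument. It also converts $n$ observations from $N(0,\Sigma)$ into $(1-o(1))n$ observations from $N(0,\Sigma^{-1})$, with vanishing total variation error, whenever $p=o(n)$.

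## 1 Introduction

Suppose that a covariance matrix $\Sigma$ is known to vanish at given positions. The sample covariance matrix is unbiased, and it is PD when $n\ge p$, but it ignores the zeros. Setting the known entries to zero, as in the banding estimator (Bickel and Levina, 2008), keeps unbiasedness and loses PDness. Choi et al. (2016) restore PDness without changing the support by the linear shrinkage $\widehat\Sigma\mapsto\alpha\widehat\Sigma+(1-\alpha)\mu I$, which they call the FSPD estimator. The shrinkage introduces bias, so again one of the three properties is lost.

This paper asks whether the loss is necessary. Let $L$ be a $d$-dimensional space of real symmetric matrices, and assume that the set $\mathcal P(L)$ of its PD members is not empty. We call an estimator $T$ an *unbiased FSPD* (UFSPD) estimator if

$$T\in\mathcal P(L)\ \text{ almost surely},\qquad E_\Sigma T=\Sigma\ \text{ for every }\Sigma\in\mathcal P(L).\tag{1}$$

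The main example is the space $L_G$ of matrices whose off-diagonal support lies in a graph $G$. Toeplitz matrices are another example.

We obtain three results. First, the sample size needed for (1) with $L=L_G$ is, up to an absolute constant, the size of the largest connected component of $G$. A tridiagonal matrix thus needs the same order of observations as an unrestricted one, and no structure needs a larger order. Second, when $p=o(n)$, requiring PDness asymptotically costs an unbiased estimator nothing in variance. Third, for banded matrices with $p\gg n$, we determine the order of the unavoidable bias. To our knowledge, it was not previously known that (1) is possible for a general graph at any finite sample size.

Section 2 reviews related estimators and proves non-existence for $n<p$. Section 3 contains the main construction. Section 4 treats banded matrices in high dimension, Section 5 gives the consequence for precision matrices, and Section 6 concludes.

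**Notations:** The observations $x_1,\dots,x_n$ are independent $N_p(0,\Sigma)$ vectors, with $p\ge2$. They are the rows of $X$, and $S=X^\top X/n$. We write $A\preceq B$ when $B-A$ is positive semidefinite (PSD). The largest eigenvalue of $A$ is $\gamma_p(A)$, and $\|A\|_\Sigma^2=\operatorname{tr}\{(\Sigma^{-1}A)^2\}$. The Vandermonde determinant is denoted by $\Delta$. The complex Wishart law $\mathcal{CW}(k,\Psi)$ has density

$$\frac{\det(V)^{k-p}\,e^{-\operatorname{tr}(\Psi^{-1}V)}}{\Gamma_p(k)\det(\Psi)^k}$$

on Hermitian PD matrices, where $\Gamma_p$ is the complex multivariate gamma function.

## 2 Unbiasedness and PDness

### 2.1 Existing estimators

Linear covariance structures are studied by Anderson (1973), whose iterates are asymptotically efficient for fixed $p$ but need not be PSD. For covariance graphs, the dual estimator of Kauermann (1996) and the maximum likelihood algorithm of Chaudhuri et al. (2007) return matrices in $\mathcal P(L_G)$. Rothman (2012) and Xue et al. (2012) obtain sparse PD estimators by penalization. None of these methods is designed to be exactly unbiased. Wiesel et al. (2010) derive the minimum variance unbiased estimator of a precision matrix with decomposable support, and note that it can fail to be PSD.

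The conflict between unbiasedness and a restricted range is classical. LaMotte (1973) and Pukelsheim (1981) study it for quadratic estimators of variance components, and Hoeffding (1984) for the multinomial model. The obstruction in these works comes from the boundary of the parameter space. The next proof uses the same principle.

### 2.2 Non-existence when $n<p$

**Theorem 1.** *Let $G$ be connected and $n<p$. Let $T$ be a PSD estimator such that $E_\Sigma T\preceq C\Sigma$ for some finite $C$ and all $\Sigma\in\mathcal P(L_G)$. Then, almost surely, the column space of $T$ lies in the span of $x_1,\dots,x_n$. In particular, $T$ is singular. If $T$ also takes values in $L_G$, then its $i$-th column vanishes for every vertex $i$ with at least $n$ non-neighbours.*

*Proof.* For a randomized estimator it suffices to treat its conditional mean given $X$, so let $T=T(X)$. For $v\in(\mathbb R\setminus\{0\})^p$ and $\varepsilon>0$, put

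$$\Sigma_{v,\varepsilon}=\sum_{\{i,j\}\in G}\Big(\frac{e_i}{v_i}-\frac{e_j}{v_j}\Big)\Big(\frac{e_i}{v_i}-\frac{e_j}{v_j}\Big)^{\top}+\varepsilon^2I\ \in\mathcal P(L_G).$$

Since $G$ is connected, the kernel of the sum is spanned by $v$. The density of $X$ is therefore

$$\varepsilon^{-n}\exp\Big(-\frac{|Xv|^2}{2\varepsilon^2|v|^2}\Big)\phi(X,v,\varepsilon),$$

where $\phi$ is positive and continuous, including at $\varepsilon=0$.

Multiply the inequality $E(v^\top Tv)\le C\varepsilon^2|v|^2$ by $e^{-|v|^2}$ and integrate over $v$. For each $X$ of rank $n$, substitute $v=u+\varepsilon w$ with $u\in\ker X$ and $w\in(\ker X)^\perp$. The Jacobian $\varepsilon^n$ cancels $\varepsilon^{-n}$. For almost every $X$, almost every $u\in\ker X$ has no zero coordinate. Letting $\varepsilon\to0$, Fatou's lemma gives

$$\iiint u^\top T(X)u\,\exp\Big(-|u|^2-\frac{|Xw|^2}{2|u|^2}\Big)\phi(X,u,0)\,dw\,du\,dX=0.$$

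Hence $T(X)$ annihilates $\ker X$ almost surely, which is the first claim.

Each column of $T$ is thus of the form $X^\top c$. If it vanishes at $n$ prescribed coordinates, then $c=0$, because the corresponding $n\times n$ submatrix of $X$ is almost surely invertible. ∎

We remark that, if $G$ is connected and not complete, no quadratic form in the data is a UFSPD estimator for any $n$. Otherwise $\sum_kT(0,\dots,x,\dots,0)$, with $x$ in position $k$, would be an unbiased PSD estimator in $L_G$ based on one observation. This contradicts the last claim of the theorem.

## 3 The unbiased FSPD estimator

The construction has two steps. We first solve the problem as if we observed a Wishart matrix with scale $\Sigma^{-1}$, an exchange of roles suggested by Kauermann's dual estimator. We then reproduce that Wishart law exactly from the data, using a signed kernel. The main work is to show that the negative part of the kernel is too small to destroy PDness.

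Let $N=\lfloor n/2\rfloor$ and $y_j=(x_{2j-1}+\mathrm i\,x_{2j})/\sqrt2$, so that

$$W=\sum_{j\le N}y_jy_j^*\sim\mathcal{CW}(N,\Sigma).$$

For an integer $m$, to be chosen in Section 3.4, set

$$a=m-p,\quad s=m+p,\quad \nu=N+a,\quad g=\nu-2s=N-m-3p,\quad \tau=\nu^2/4,\quad q=\lfloor p/2\rfloor,$$

$$\eta=18p^2\nu^2\Big(\frac{7\nu}{p}\Big)^{5p/2}\exp\Big(-\frac{g^3}{6\nu^2}\Big).\tag{2}$$

The lemmas of this section assume

$$\textbf{(A)}:\qquad m\ge2p,\qquad g\ge p,\qquad 4p^2\nu\eta\le1.$$

### 3.1 Estimation from a Wishart matrix with inverted scale

Let $L^\perp$ be the orthogonal complement of $L$ in the real space of Hermitian matrices, with inner product $\operatorname{tr}(AB)$. For a Hermitian PD matrix $V$, let $\mathcal F(V)$ be the set of PD matrices in $V+L^\perp$. We have $\operatorname{tr}(UB)=\operatorname{tr}(VB)$ for all $U\in\mathcal F(V)$ and $B\in L$. Taking $B$ to be PD shows that the convex set $\mathcal F(V)$ is bounded. Define

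$$R(V)=a\,\frac{\int_{\mathcal F(V)}U^{-1}\det(U)^a\,dU}{\int_{\mathcal F(V)}\det(U)^a\,dU}.\tag{3}$$

We use the following moments (Maiwald and Kraus, 2000). If $V_0\sim\mathcal{CW}(m,I)$ and $B$ is Hermitian, then

$$EV_0^{-1}=\frac Ia,\qquad E\{\operatorname{tr}(V_0^{-1}B)\}^2=\frac{a(\operatorname{tr}B)^2+\operatorname{tr}B^2}{a(a^2-1)}.\tag{4}$$

**Lemma 1.** *The map $R$ has the following properties.*

1. *$R(V)\in\mathcal P(L)$ and $R(V)\preceq mp\,V^{-1}$.*
2. *If $V_2\preceq tV_1$, then $R(V_1)\preceq2pt\,R(V_2)$.*
3. *If $\Sigma\in\mathcal P(L)$ and $V\sim\mathcal{CW}(m,\Sigma^{-1})$, then $ER(V)=\Sigma$ and $E\|R(V)-\Sigma\|_\Sigma^2\le dm/(a^2-1)$.*

*Proof.* The matrix $R(V)$ is PD by (3). The function $\det(U)^a$ vanishes on the boundary of $\mathcal F(V)$, and its derivative in a direction $B$ is $a\det(U)^a\operatorname{tr}(U^{-1}B)$. For $B\in L^\perp$, this derivative integrates to zero. Hence $R(V)\in L$.

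The divergence theorem for the vector field $\det(U)^a(U-V)$ on the $(p^2-d)$-dimensional set $\mathcal F(V)$ gives

$$\operatorname{tr}\{VR(V)\}=ap+p^2-d\le mp.$$

Part 1 follows, since $B\preceq\operatorname{tr}(UB)\,U^{-1}$ for any PD matrices $B$ and $U$.

For part 2, apply the last inequality with $B=R(V_1)$ and $U\in\mathcal F(V_2)$. Here $\operatorname{tr}(UB)=\operatorname{tr}(V_2B)\le tmp$. Averaging over $U$ gives $aR(V_1)\preceq tmp\,R(V_2)$, and $m\le2a$.

For part 3, the density of $V$ is proportional to $\det(V)^ae^{-\operatorname{tr}(\Sigma V)}$, and the second factor is constant on each $\mathcal F(V)$. Thus $R(V)$ is the conditional mean of $aV^{-1}$ given the projection of $V$ on $L$. In particular, its mean is $\Sigma$.

Let $B$ belong to a basis of $L$ that is orthonormal for $\|\cdot\|_\Sigma$, and put $B_0=\Sigma^{-1/2}B\Sigma^{-1/2}$. By Jensen's inequality and (4), the corresponding coordinate of $R(V)$ has variance at most

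$$\operatorname{Var}\{a\operatorname{tr}(V_0^{-1}B_0)\}=\frac{(\operatorname{tr}B_0)^2+a}{a^2-1}\le\frac m{a^2-1}.$$

Summing over the basis completes the proof. ∎

### 3.2 The choice of the kernel

Let $F(Z)={}_0F_1(N+m;-Z)$ be the Bessel function of Hermitian matrix argument (Herz, 1955; James, 1964). It is an entire symmetric function of the eigenvalues $z_1,\dots,z_p$ of $Z$, with $F(0)=1$.

We use two classical formulas. The first is the Laplace transform

$$E\,F(UV)=e^{-\operatorname{tr}(\Sigma V)}\qquad\text{for }U\sim\mathcal{CW}(N+m,\Sigma)\text{ and PD }V.\tag{5}$$

The second is the determinantal formula (Khatri, 1970; Gross and Richards, 1989)

$$F(Z)=\det\big[z_i^{\,l}\,{}_0F_1(\nu+1+l;-z_i)\big]_{1\le i\le p,\ 0\le l<p}\Big/\Delta(z).\tag{6}$$

Define a signed measure on Hermitian PD matrices by

$$\kappa(dZ)=\frac{\Gamma_p(N)}{\Gamma_p(m)\Gamma_p(N+m)}\det(Z)^aF(Z)\,dZ.$$

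The proposed estimator is

$$T=\int R(V_Z)\,\kappa(dZ),\qquad V_Z=W^{-1/2}ZW^{-1/2}.\tag{7}$$

To control the sign of $\kappa$, we express $F$ through the scalar function

$$f(z)={}_0F_1(\nu+1;-z)=\nu!\,z^{-\nu/2}J_\nu(2\sqrt z)=\prod_{k\ge1}\Big(1-\frac z{t_k}\Big).$$

Its zeros are real and simple, exceed $\tau$, and satisfy $\sum_k1/t_k<\infty$ (Watson, 1944, Chapter 15). For a finite set $K$ of indices, let

$$f_K(z)=\prod_{k\notin K}(1-z/t_k).$$

The determinant expansion in the next proof is familiar from the theory of Nikishin systems. See Coussement and Van Assche (2003) for such a system of Bessel weights.

**Lemma 2.** *There are weights $w_K\ge0$, indexed by the sets $K$ of size $q$, such that $\sum_Kw_K=1$ and*

$$F(Z)=\sum_{|K|=q}w_K\prod_{i=1}^pf_K(z_i).$$

*Proof.* Let $\theta=z\,d/dz$. The function in column $l$ of (6) is a constant multiple of $z^lf^{(l)}=\theta(\theta-1)\cdots(\theta-l+1)f$. Bessel's equation reads $\theta^2f=-\nu\theta f-zf$. By induction, $\theta^lf$ is a linear combination of the functions $z^jf$ with $2j\le l$ and $z^j\theta f$ with $2j+1\le l$.

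Also, $\theta f=-zf\,u$ with $u(z)=\sum_k(t_k-z)^{-1}$. For distinct $z_i$ that are not zeros of $f$, it follows that

$$F(Z)=c\,\frac{\prod_if(z_i)}{\Delta(z)}\det\big[1,z_i,\dots,z_i^{p-q-1},\ z_iu(z_i),\dots,z_i^qu(z_i)\big]_{1\le i\le p}$$

for a constant $c$.

Truncate the series for $u$ to finitely many terms. For $1\le j\le q$, the functions $z^j/(t-z)$ and $t^j/(t-z)$ differ by a polynomial in $z$ of degree less than $p-q$. We may therefore replace $z^ju(z)$ by $\sum_kt_k^j/(t_k-z)$. By multilinearity, the determinant becomes

$$\sum_{|K|=q}\det[t_k^j]_{k\in K,\,1\le j\le q}\ \det\big[1,z_i,\dots,z_i^{p-q-1},\ \{(t_k-z_i)^{-1}\}_{k\in K}\big].$$

The first factor equals $\Delta(t_K)\prod_{k\in K}t_k$. The second is the Cauchy–Vandermonde determinant $\pm\Delta(z)\Delta(t_K)/\prod_{i}\prod_{k\in K}(t_k-z_i)$, whose sign does not depend on $K$. Removing the truncation gives

$$F(Z)=\pm c\sum_{|K|=q}\Big\{\Delta(t_K)^2\prod_{k\in K}t_k^{1-p}\Big\}\prod_if_K(z_i).$$

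Since $t_k\ge1$, the quantity in braces is at most $\prod_{k\in K}t_k^{2q-1-p}\le\prod_{k\in K}t_k^{-1}$, which is summable over $K$. Moreover, $|f_K(z)|\le f(-|z|)$. The series thus converges locally uniformly, and the identity holds for all $Z$. Evaluating it at $Z=0$ fixes the constant. ∎

### 3.3 The negative part of the kernel

Let $\mathcal B=\{Z\succ0:\gamma_p(Z)\le\tau\}$. On $[0,\tau]$ we have $f_K\ge f>0$, so $\kappa$ is nonnegative on $\mathcal B$ by Lemma 2.

**Lemma 3.** *Let $\psi(Z)$ be a polynomial of degree at most two in the entries of $Z^{-1}$, nonnegative for PD $Z$. Then $\psi$ is $|\kappa|$-integrable and*

$$\int_{\mathcal B^c}\psi\,d|\kappa|\le\eta\int\psi\,d\kappa.$$

*Proof.* Put

$$M=\nu!\,\tau^{s-\nu/2}=\nu!\,(\nu/2)^{-g},\qquad \Lambda=e^{g^3/(6\nu^2)},\qquad \beta=\frac{(4\nu/3)^q}{q!}\le\Big(\frac{8e\nu}{3p}\Big)^{p/2}.$$

*Step 1: an upper bound beyond $\tau$.* Fix $K$ of size $q$. Let $z\ge\tau$, $x=2\sqrt z\ge\nu$ and $j_k=2\sqrt{t_k}$. The quantity $|1-x^2/j_k^2|^{-1}$ is at most $4/3$ if $j_k\ge2x$, and at most $(4x/3)/|x-j_k|$ otherwise.

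Suppose that the second case occurs for $l$ indices in $K$. The quotient of $J_\nu(x)$ by the corresponding $l$ factors $x-j_k$ is a divided difference of $J_\nu$ of order $l$. Since $\nu$ is an integer, Bessel's integral bounds $J_\nu$ and all its derivatives by one. The quotient is therefore at most $1/l!$ in modulus. As $x^l/l!\le x^q/q!$, we obtain

$$|f_K(z)|\le\beta\,\nu!\,z^{-\nu/2}(z/\tau)^{q/2}.$$

Also $|f(z)|\le\nu!\,z^{-\nu/2}$. Integrating, and using $g\ge q$, gives

$$\int_\tau^\infty z^{s-2}|f_K|\,dz\le\frac{\beta M}\tau,\qquad\int_\tau^\infty z^{s-1}|f|\,dz\le\frac{2M}g.\tag{8}$$

*Step 2: a lower bound below $\tau$.* Weber's integral (Watson, 1944, §13.24) gives

$$\int_0^\infty z^{s-1}f\,dz=\frac{\nu!\,(s-1)!}{(\nu-s)!}=\frac{2M}\nu\prod_{j=s}^{\nu-s}\frac\nu{2j}.$$

Pairing $j$ with $\nu-j$ shows that

$$\prod_{j=s}^{\nu-s}\frac\nu{2j}=\prod_{j=s}^{\nu-s}\Big\{1-\frac{(2j-\nu)^2}{\nu^2}\Big\}^{-1/2}\ge\exp\Big\{\frac{g(g+1)(g+2)}{6\nu^2}\Big\}\ge\Lambda.$$

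Assumption (A) implies $\Lambda\ge2\nu/g$. By (8), we then have $\int_0^\tau z^{s-1}f\,dz\ge M\Lambda/\nu$. Hence some $z_0\in(0,\tau]$ satisfies

$$z_0^{s-1}f(z_0)\ge\frac{M\Lambda}{\nu\tau}.\tag{9}$$

*Step 3: one eigenvalue.* Let $Q$ be a polynomial of degree at most $2p$ that is nonnegative on $(0,\infty)$. We claim that

$$\int_\tau^\infty z^{a-2}Q\,|f_K|\,dz\le\frac\eta{2p}\int_0^\tau z^{a-2}Q\,f_K\,dz.\tag{10}$$

Put $\varepsilon=p/\nu$ and $\mathcal I=[(1-\varepsilon)z_0,z_0]$, and expand $Q$ in the Legendre polynomials of $\mathcal I$. Recall that $|P_l|\le1$ on $[-1,1]$ and $0<P_l(y)\le(2y)^l$ for $y\ge1$. This gives

$$Q(z)\le\frac{(2p+1)^2}{\varepsilon z_0}\Big(\frac{4z}{\varepsilon z_0}\Big)^{2p}\int_{\mathcal I}Q\qquad(z\ge z_0).$$

Since $a+2p=s$, the bound (8) shows that the left side of (10) is at most

$$(2p+1)^2\,16^p(\varepsilon z_0)^{-2p-1}\frac{\beta M}\tau\int_{\mathcal I}Q.$$

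On $\mathcal I$ we have $f_K\ge f\ge f(z_0)$. Also $(1-\varepsilon)^{a-2}\ge e^{-p}$, because $a\le\nu/2$ and $\varepsilon\le1/2$. The integral on the right of (10) is thus at least $e^{-p}z_0^{a-2}f(z_0)\int_{\mathcal I}Q$. By (9), the ratio of the two integrals is at most

$$(2p+1)^2(16e)^p\Big(\frac\nu p\Big)^{2p+1}\frac{\beta\nu}\Lambda\le\frac{9p\nu^2}\Lambda\Big(\frac{7\nu}p\Big)^{5p/2}=\frac\eta{2p},$$

where we used $16e(8e/3)^{1/2}<7^{5/2}$.

*Step 4: all eigenvalues.* The average of $\psi$ over unitary conjugations is a nonnegative polynomial $\bar\psi$ of degree at most two in $1/z_1,\dots,1/z_p$. By Weyl's integration formula and Lemma 2, the eigenvalue density of $\psi\,d\kappa$ is a positive multiple of

$$\sum_Kw_K\,\bar\psi(z)\Delta(z)^2\prod_iz_i^af_K(z_i).$$

As a function of a single $z_i$, the factor $\bar\psi\Delta^2z_i^a$ has the form $z_i^{a-2}Q(z_i)$ of Step 3. Bound each $f_K$ by its modulus, split $\mathcal B^c$ according to which coordinates exceed $\tau$, and apply (10) to those coordinates in turn. This gives

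$$\int_{\mathcal B^c}\psi\,d|\kappa|\le\Big\{\Big(1+\frac\eta{2p}\Big)^p-1\Big\}\int_{\mathcal B}\psi\,d\kappa\le\frac\eta{1+\eta}\int_{\mathcal B}\psi\,d\kappa,$$

since $\eta\le1/2$. The last integral is finite because $a\ge2$. The lemma now follows from $\int_{\mathcal B}\psi\,d\kappa\le\int\psi\,d\kappa+\int_{\mathcal B^c}\psi\,d|\kappa|$. ∎

**Lemma 4.** *Let $\Sigma$ be any PD matrix and $V\sim\mathcal{CW}(m,\Sigma^{-1})$. If $E\int|\varphi(V_Z)|\,d|\kappa|<\infty$, then*

$$E\int\varphi(V_Z)\,\kappa(dZ)=E\varphi(V).$$

*In particular, $\int d\kappa=1$ and $\int\operatorname{tr}(Z^{-1})\,d\kappa=p/(Na)$.*

*Proof.* Substitute $Z=W^{1/2}VW^{1/2}$, which has Jacobian $\det(W)^p$. By Fubini's theorem, the left side is the integral of $\varphi(V)$ against

$$\frac{\Gamma_p(N)\det(V)^a}{\Gamma_p(m)\Gamma_p(N+m)}E\{\det(W)^mF(WV)\}=\frac{\det(\Sigma)^m\det(V)^a}{\Gamma_p(m)}e^{-\operatorname{tr}(\Sigma V)}.$$

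The equality follows by absorbing $\det(W)^m$ into the density of $W$ and applying (5). The right side is the density of $\mathcal{CW}(m,\Sigma^{-1})$.

For the last claims, take $\Sigma=I$ and $\varphi=1$ or $\varphi(V)=\operatorname{tr}V^{-1}$. Lemma 3 gives integrability, and the values follow from $EW=NI$ and (4). ∎

### 3.4 Statistical properties of the estimator

**Theorem 2 (Existence).** *Under (A), the estimator (7) is a UFSPD estimator. In particular, a UFSPD estimator exists for every $L$ when $n\ge500p$.*

*Proof.* By Lemma 1, $0\preceq R(V_Z)\preceq mp\,W^{1/2}Z^{-1}W^{1/2}$. Lemma 3 then shows that (7) converges absolutely and that Lemma 4 applies to the entries of $R$. Hence $T\in L$, and $E_\Sigma T=ER(V)=\Sigma$ for all $\Sigma\in\mathcal P(L)$.

It remains to prove PDness. Fix any PD value of $W$ and put $R_0=R(W^{-1})$. For $Z\in\mathcal B$ we have $V_Z\preceq\tau W^{-1}$, and for every $Z$ we have $W^{-1}\preceq\operatorname{tr}(Z^{-1})V_Z$. Part 2 of Lemma 1 gives

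$$R(V_Z)\succeq\frac{R_0}{2p\tau}\quad(Z\in\mathcal B),\qquad R(V_Z)\preceq2p\operatorname{tr}(Z^{-1})R_0\quad(\text{all }Z).$$

By Lemmas 3 and 4, $\kappa(\mathcal B)\ge1-\eta$ and $\int_{\mathcal B^c}\operatorname{tr}(Z^{-1})\,d|\kappa|\le\eta p/(Na)$. Using $p\le a$, $\nu\le2N$ and (A), we conclude that

$$T\succeq\Big(\frac{1-\eta}{2p\tau}-\frac{2p^2\eta}{Na}\Big)R_0\succeq\frac{1-\eta-2p^2\nu\eta}{2p\tau}\,R_0\succ0.$$

Now let $n\ge500p$ and choose $m=2p$. Then $\lambda=\nu/p\ge251$ and $g=\nu-6p\ge p$, so $g^3/(6\nu^2)\ge p(\lambda-18)/6$. Therefore

$$4p^2\nu\eta\le72p^7\lambda^3\big\{(7\lambda)^{5/2}e^{-(\lambda-18)/6}\big\}^p.$$

The right side decreases in $\lambda\ge251$. At $\lambda=251$ it is less than $p^7e^{21-20p}<1$. Thus (A) holds. ∎

**Corollary 1.** *Let $p_G$ be the number of vertices in the largest connected component of $G$. A UFSPD estimator for $L_G$ exists if $n\ge500p_G$ and does not exist if $n<p_G$.*

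*Proof.* For existence, apply Theorem 2 to each component, using the sample variance at isolated vertices. For non-existence, fix the other blocks of $\Sigma$ at the identity and apply Theorem 1 to the largest component. The remaining variables then act only as randomization. ∎

We next consider the variance. In coordinates on $L$ that are orthonormal for $\|\cdot\|_\Sigma$, the Fisher information at $\Sigma$ is $(n/2)I_d$. By the Cramér–Rao inequality, every unbiased estimator $T'$ with values in $L$, whether PD or not, satisfies $E_\Sigma\|T'-\Sigma\|_\Sigma^2\ge2d/n$. A larger choice of $m$ attains this bound asymptotically. Put

$$\delta=\Big(\frac pn\log\frac np\Big)^{1/3},\qquad m=N-3p-\lceil5\delta n\rceil.\tag{11}$$

**Theorem 3 (Efficiency).** *There is an absolute constant $C$ such that, for $n\ge Cp$ and every $L$, the estimator (7) with the choice (11) is a UFSPD estimator and*

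$$\frac{2d}n\le E_\Sigma\|T-\Sigma\|_\Sigma^2\le(1+C\delta)\frac{2d}n\qquad\text{for all }\Sigma\in\mathcal P(L).$$

*Proof.* Let $x=n/p$ be large. Then $m\ge2p$, $g=\lceil5\delta n\rceil\ge p$ and $\nu\le n\le x^p$. Since $g^3/(6\nu^2)\ge20p\log x$, formula (2) gives

$$\eta\le n^4x^{5p}x^{-20p}\le x^{-11p}\le n^{-11}.\tag{12}$$

Thus (A) holds, and $T$ is a UFSPD estimator by Theorem 2.

Let $e(V)=\|R(V)-\Sigma\|_\Sigma^2$. Part 1 of Lemma 1 implies

$$e(V)\le\varphi(V):=p+m^2p^2\{\operatorname{tr}(\Sigma^{-1}V^{-1})\}^2.$$

The function $\psi(Z)=E\varphi(V_Z)$ meets the conditions of Lemma 3. By Lemma 4 and (4), $\int\psi\,d\kappa\le2m^2p^2$.

The measure $\kappa$ has mass one, $|\kappa|$ has mass at most $1+2\eta$, and $|\kappa|\le\kappa+2\cdot\mathbf 1_{\mathcal B^c}|\kappa|$. The Cauchy–Schwarz inequality and Lemmas 1, 3 and 4 now give

$$E\|T-\Sigma\|_\Sigma^2\le(1+2\eta)\,E\int e(V_Z)\,d|\kappa|\le(1+2\eta)\Big(\frac{dm}{a^2-1}+4\eta m^2p^2\Big).$$

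Both $m$ and $a$ equal $(1-O(\delta))n/2$. Together with (12), this proves the upper bound. ∎

## 4 Banded matrices in high dimension

When $n<p$, some bias is unavoidable. We determine its order for $h$-banded matrices, that is, matrices with $\sigma_{ij}=0$ for $|i-j|>h$, where $h\ge1$. Define

$$b(T)=\sup_\Sigma\max_{i,j}\frac{|E_\Sigma T_{ij}-\sigma_{ij}|}{\sqrt{\sigma_{ii}\sigma_{jj}}},$$

where $\Sigma$ ranges over the $h$-banded PD matrices. Let $\mathcal T(A)$ be the class of $h$-banded PSD estimators with $E_\Sigma T_{ii}^2\le A\sigma_{ii}^2$ for all such $\Sigma$ and all $i$.

The upper bound glues together unbiased estimators on short windows, using the Fejér–Korovkin sine weights. On each window we reweight Kauermann's dual estimator, in the way Wiesel et al. (2010) reweight the maximum likelihood estimator of a precision matrix.

**Theorem 4.** *For all $n\ge2$ and all $p$, there is a closed-form PD estimator $T\in\mathcal T(12(h+1)^2)$ with $b(T)\le2\pi^2h^2/n^2$.*

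*Proof.* We first give a closed-form UFSPD estimator when $n\ge2p$. If $p\le h+1$, use $S$. Otherwise put $C_j=\{j,\dots,j+h\}$ and $C_j'=C_{j-1}\cap C_j$. For a PD matrix $\Theta$ and an index set $J$, let $\Theta^{[J]}$ be $(\Theta_{JJ})^{-1}$ padded with zeros. The Schur complement formula gives $\Theta^{[J]}\preceq\Theta^{-1}$.

The matrix

$$H(\Theta)=\sum_{j=1}^{p-h}\Theta^{[C_j]}-\sum_{j=2}^{p-h}\Theta^{[C_j']}$$

is the unique $h$-banded PD matrix whose inverse agrees with $\Theta$ in the band (Lauritzen, 1996, Chapter 5). In particular, $H(\Sigma^{-1})=\Sigma$.

For $\Theta=(X^\top X)^{-1}$, we have $E\Theta^{[J]}=(n-p+|J|)(\Sigma^{-1})^{[J]}$ (Muirhead, 1982, Theorem 3.2.11). With $r=n-p+h$, the estimator

$$\widetilde T=\frac1{r+1}\sum_{j=1}^{p-h}\Theta^{[C_j]}-\frac1r\sum_{j=2}^{p-h}\Theta^{[C_j']}$$

is therefore unbiased. Since $\Theta^{[C_j']}=\{H(\Theta)^{-1}\}^{[C_j']}\preceq H(\Theta)$, it satisfies

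$$(r+1)\widetilde T\succeq\Big(1-\frac{p-h-1}r\Big)H(\Theta)\succ0.$$

Each index lies in at most $h+1$ of the sets $C_j$, so $\widetilde T_{ii}\le2(h+1)S_{ii}$.

For general $p$, let $\ell=\lfloor n/2\rfloor$. Put $\omega_j=\sqrt{2/(\ell+1)}\,\sin\{\pi j/(\ell+1)\}$ for $1\le j\le\ell$, and $\omega_j=0$ otherwise. For $t\in\mathbb Z$, let $\widetilde T_t$ be the preceding estimator on $\{t+1,\dots,t+\ell\}\cap\{1,\dots,p\}$, padded with zeros. Set

$$T=\sum_tD_t\widetilde T_tD_t,\qquad D_t=\operatorname{diag}(\omega_{i-t})_{i\le p}.$$

This matrix is $h$-banded and PD. Since $\sum_j\omega_j^2=1$, we have $T_{ii}\le2(h+1)S_{ii}$, which gives the second moment bound.

Finally, $ET_{ij}=\rho_{|i-j|}\sigma_{ij}$, where $\rho_k=\sum_j\omega_j\omega_{j+k}$ and $\rho_1=\cos\{\pi/(\ell+1)\}$. By the triangle inequality,

$$1-\rho_k=\tfrac12\sum_j(\omega_j-\omega_{j+k})^2\le k^2(1-\rho_1)\le2\pi^2k^2/n^2.\qquad∎$$

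For $h=1$, the mean of this estimator is the linear shrinkage $\rho_1\Sigma+(1-\rho_1)\operatorname{diag}(\Sigma)$. The shrinkage intensity is of order $n^{-2}$, however large $p$ is. The next theorem shows that this order cannot be improved.

**Theorem 5.** *For every $h\ge1$ and $A\ge1$ there are $c,C>0$ such that, if $p\ge Cn$, every $T\in\mathcal T(A)$ has $b(T)\ge c/n^2$.*

*Proof.* We use Assouad's method. We may assume that $T$ is non-randomized and that $b=b(T)\le1/2$. Put

$$c_0=\frac1{12800A^2(h+1)},\qquad \ell=\Big\lceil\frac{2n}{c_0}\Big\rceil,\qquad\varepsilon^2=\frac1{2560A^2n\ell},$$

and suppose that $p\ge\ell$. Define a tridiagonal matrix $\Sigma_0$ by

$$y^\top\Sigma_0y=\sum_{j<p}(y_{j+1}-y_j)^2+\ell^{-2}|y|^2.$$

Its diagonal entries lie in $[1,3]$. Any $\ell$ consecutive indices containing $i$ include some $j$ with $y_j^2\le|y|^2/\ell$. Applying Cauchy–Schwarz to $y_i-y_j$ gives $y_i^2\le2\ell\,y^\top\Sigma_0y$. Hence $(\Sigma_0^{-1})_{ii}\le2\ell$.

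For $v\in\{1-\varepsilon,1+\varepsilon\}^p$, let $\Sigma_v=\operatorname{diag}(v)^{-1}\Sigma_0\operatorname{diag}(v)^{-1}$, and let $\pi_v$ be the corresponding density of $X$. Let $v^i$ be $v$ with coordinate $i$ switched, and put $t=(v^i)_i/v_i$. Then

$$\mathrm{KL}(\pi_v\|\pi_{v^i})=n\Big\{t-1-\log t+\tfrac12(t-1)^2(\Sigma_0)_{ii}(\Sigma_0^{-1})_{ii}\Big\}\le20n\ell\varepsilon^2.$$

By Pinsker's inequality, $\int(\pi_v-\pi_{v^i})_+\le1/(16A)$. Cauchy–Schwarz and the second moment condition give

$$\int T_{ii}\min(\pi_v,\pi_{v^i})\ge E_vT_{ii}-\Big(\frac{E_vT_{ii}^2}{16A}\Big)^{1/2}\ge\frac{(\Sigma_v)_{ii}}4\ge\frac15.\tag{13}$$

The Cholesky decomposition writes $T=\sum_ju_ju_j^\top$, with $u_j$ supported in $\{j,\dots,j+h\}$. For each $i$,

$$(u_j^\top v)^2+(u_j^\top v^i)^2\ge2\varepsilon^2u_{j,i}^2.$$

Write $\operatorname{av}$ for the uniform average over $v$. Pairing $v$ with $v^i$ gives

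$$\operatorname{av}E_v(u_j^\top v)^2\ge\varepsilon^2\operatorname{av}\int u_{j,i}^2\min(\pi_v,\pi_{v^i}).$$

Average this over the at most $h+1$ indices $i$ allowed in the support of $u_j$, sum over $j$, and use (13). We obtain

$$\operatorname{av}E_v(v^\top Tv)\ge\frac{p\varepsilon^2}{5(h+1)}=\frac{c_0p}{n\ell}.$$

On the other hand, $v^\top\Sigma_vv=p/\ell^2$, so $E_v(v^\top Tv)\le p/\ell^2+3(2h+1)pb$. Therefore

$$3(2h+1)\,b\ge\frac{c_0}{n\ell}-\frac1{\ell^2}\ge\frac{c_0^2}{6n^2}.\qquad∎$$

## 5 Extension to precision matrices

The kernel $\kappa$ does not depend on $L$. Discarding its part outside $\mathcal B$ gives a randomized transformation that exchanges the covariance and precision matrices.

**Theorem 6.** *There is an absolute constant $C$ with the following property. For $n\ge Cp$, there is a randomized map from $n$ vectors to $n'\ge(1-C\delta)n$ vectors that sends $N(0,\Sigma)^{\otimes n}$ to within total variation distance $(p/n)^{11p}$ of $N(0,\Sigma^{-1})^{\otimes n'}$, simultaneously for all PD $\Sigma$.*

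*Proof.* Choose $m$ by (11), and let $\kappa_0$ be the normalized restriction of $\kappa$ to $\mathcal B$. Both measures have mass one, and $|\kappa-\kappa_0|$ has mass at most $2\eta$ by Lemma 3. Draw $Z\sim\kappa_0$ independently of the data. By Lemma 4, the law of $V_Z$ is within $\eta$ of $\mathcal{CW}(m,\Sigma^{-1})$.

Let $O$ be an independent, uniformly distributed complex $p\times m$ matrix with orthonormal rows. If $V\sim\mathcal{CW}(m,\Sigma^{-1})$, the columns of $V^{1/2}O$ are independent circular complex normal vectors with covariance $\Sigma^{-1}$. Since $\Sigma$ is real, their real and imaginary parts, multiplied by $\sqrt2$, are $2m$ independent $N(0,\Sigma^{-1})$ vectors. Apply this map to $V_Z$ and use (12). ∎

Thus, when $p=o(n)$, any Gaussian test or estimator for a class of covariance matrices yields one for the same class of precision matrices, at the cost of a vanishing fraction of the sample. The closest earlier result we know is that of Brennan and Bresler (2020, Section 9.2). They show that a rescaled inverse Wishart matrix is close to a Wishart matrix in total variation when $n\gg p^3$. Theorem 6 needs only $n\gg p$. Their transformation is computable in polynomial time, which we do not claim for ours.

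## 6 Concluding remarks

Unbiasedness, PDness and a prescribed support are compatible once the sample size is a constant multiple of the size of the largest connected component. Sparsity within a component does not change this order. Above the threshold, the Cramér–Rao bound is attained as $n/p\to\infty$. For a fixed bandwidth and $p\gg n$, the optimal bias under a second moment bound is of order $n^{-2}$.

We have not optimized the constant $500$. The lower bound $n\ge p$ is attained by the complete graph, and we do not know the exact threshold for a general graph. The estimator (7) is a high dimensional integral and, unlike the estimator of Theorem 4, is not proposed as a fast algorithm. Finally, the proofs use Gaussian data and a support fixed in advance, so they do not cover supports selected by thresholding.
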